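# THE CONVERGENCE THRESHOLD OF PROJECTED SOR FOR SYMMETRIC POSITIVE DEFINITE QUASI COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study Noor's projected SOR algorithm, with a relaxation parameter $\lambda$ applied after the projection, for the problem

$$u-m(u)\ge 0,\qquad Mu+q\ge 0,\qquad (u-m(u),Mu+q)=0 .$$

Here $M$ is symmetric of order $n$, with unit diagonal and spectrum in $[\alpha,\beta]$, $0<\alpha<1<\beta$. We ask how large the Lipschitz constant of $m$ may be if convergence is to be guaranteed. For fixed $\alpha$, $\beta$ and SOR factor, we find this threshold up to a factor $1+o(1)$ as $n\to\infty$, uniformly in $\lambda$. For fixed $\lambda$ it is asymptotic to an explicit multiple of $1/\log n$, although the threshold for unique solvability does not decay with $n$. It stays bounded away from zero exactly when $\lambda=O(1/\log^2 n)$. For $\alpha\le 1/2$, $2\le\beta\le n$ and large $n$, we also find its dependence on all the parameters up to absolute constants.

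**KEY WORDS AND PHRASES.** Quasi complementarity problem, projected SOR, relaxation, triangular truncation, counterexample.

**AMS SUBJECT CLASSIFICATION CODE.** 90C33, 65K15, 65F10, 49J40.

## 1. INTRODUCTION.

Projected successive over-relaxation (SOR) solves every linear complementarity problem with a symmetric positive definite matrix, for every SOR factor in $(0,2)$. This was proved by Cryer [1]. Mangasarian [2] allowed a second relaxation parameter $\lambda\in(0,1]$, applied after the projection, and Luo and Tseng [3] treated semidefinite matrices. These convergence conditions do not involve the dimension.

In a quasi, or implicit, complementarity problem the obstacle $m(u)$ moves with the unknown. Pang [4] analyzed splitting methods for such problems, and Noor [5] extended Mangasarian's algorithm to them. Later work includes the modulus-based methods of Hong and Li [6] and their analysis by Wang, Cao and Shi [7]. These papers give sufficient conditions for convergence, which limit how fast the obstacle may move.

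For unique solvability the exact limit is known. Let $M$ be symmetric with spectrum in $[\alpha,\beta]$, $\alpha>0$, and let $m$ have Lipschitz constant $\gamma$. Improving a condition of Nesterov and Scrimali [8], Wachsmuth [9] proved that there is exactly one solution if

$$\gamma<\sigma:=\frac{2\sqrt{\alpha\beta}}{\alpha+\beta},$$

and that $\sigma$ is best possible. One might hope to improve Noor's convergence conditions to $\gamma<\sigma$, or at least to some bound depending only on $\alpha$, $\beta$ and the parameters of the algorithm.

We show that no such bound exists, and we find the correct one. Normalize $M$ to have unit diagonal, and fix $\alpha<1<\beta$, $\lambda$ and the SOR factor $\omega$. The threshold $\gamma^*$ for guaranteed convergence then satisfies

$$\gamma^*\sim\frac{2\pi(2-\omega)\sqrt{\alpha\beta}}{\omega(\beta^2-\alpha^2)\log n}\qquad(n\to\infty). \tag{1.1}$$

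The counterexamples use only the constraints $u_{2j-1}\ge0$ and $u_{2j}\ge\gamma u_{2j-1}$. The matching convergence result holds for nonlinear $m$ and every closed convex set. We also obtain the asymptotic threshold when $\lambda$ varies arbitrarily with $n$. This makes quantitative a theme of [5], that convergence depends on the relaxation after the projection.

The closest earlier result is due to Oswald [10]; see also Oswald and Zhou [11] and Sun and Ye [12]. He showed that the logarithmic growth of triangular truncation slows down SOR for linear systems. There the iteration always converges, whereas here the same growth destroys convergence. Our estimates for triangular truncation are variants of those of Mathias [13]. The convergence proof borrows the multipliers of Zames and Falb [14] and the homotopy argument of Megretski and Rantzer [15]; see [16] for the use of such multipliers in optimization.

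Section 2 contains the notation and the matrix estimates. The algorithm and its threshold are defined in Section 3. The main results, Theorems 4.1–4.4, are proved in Section 4.

## 2. PRELIMINARIES AND BASIC RESULTS.

We write $(\cdot,\cdot)$ for the Euclidean inner product, and $\|\cdot\|$ for the corresponding vector and operator norms. Let $C\subset\mathbb R^n$ be nonempty, closed and convex, with projection $P_C$. Let $m:\mathbb R^n\to\mathbb R^n$ satisfy $\|m(u)-m(v)\|\le\gamma\|u-v\|$. The problem is to find $u$ such that

$$u\in m(u)+C,\qquad (Mu+q,v-u)\ge0\quad\text{for all } v\in m(u)+C. \tag{2.1}$$

For $C=\mathbb R^n_+$ this is the quasi complementarity problem.

Throughout, $0<\alpha<1<\beta$, and $\mathcal M_n$ is the set of real symmetric matrices of order $n$ with unit diagonal and spectrum in $[\alpha,\beta]$. Put

$$a=\frac{\alpha+\beta}2,\qquad \delta=\frac{\beta-\alpha}2,\qquad p(t)=(\delta+t)^2-a^2=(t-\alpha)(t+\beta).$$

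Note that $\sigma^2+\delta^2/a^2=1$. For a Hermitian matrix $A$, let $K(A)$ be the skew-Hermitian matrix with entries $\frac12\operatorname{sgn}(j-l)A_{jl}$. If $A$ has unit diagonal, its strictly lower triangular part is $\frac12(A-I)+K(A)$. We denote the strictly lower triangular part of $M$ by $L$.

The first lemma is contained in [9, Lemma 3.5]. The proof given here also shows that a Jacobi iteration converges in the whole range $\gamma<\sigma$, in every dimension.

**Lemma 2.1.** *If $M\in\mathcal M_n$ and $\gamma<\sigma$, then (2.1) has a unique solution.*

PROOF. Let $g(u)=u-(Mu+q)/a$, which has Lipschitz constant $\delta/a$. The solutions are the fixed points of

$$f=m+P_C\circ(g-m)=\tfrac12(g+m)+\tfrac12(2P_C-I)\circ(g-m).$$

Let $x,y$ be the increments of $g,m$ between two points. Since $2P_C-I$ is nonexpansive, the increment of $f$ has norm at most

$$\tfrac12(\|x+y\|+\|x-y\|)\le(\|x\|^2+\|y\|^2)^{1/2}.$$

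Thus $f$ is a contraction with constant $(1-\sigma^2+\gamma^2)^{1/2}$. ∎

**Lemma 2.2.** *For $M\in\mathcal M_n$ and every integer $J\ge1$,*

$$\|L\|\le\frac\delta\pi\log\lceil n/J\rceil+2\delta+\frac{J-1}2 .$$

PROOF. Split the indices into $N=\lceil n/J\rceil$ consecutive blocks of length at most $J$. The entries of $M$ have modulus at most one, so the block diagonal part of $K(M)$ has norm at most $(J-1)/2$.

Put $\theta_l=(2l-1)\pi/N$ and $c_l=\cot(\theta_l/2)/(iN)$ for $1\le l\le N$. Then

$$\operatorname{sgn}j=\sum_lc_l\exp(ij\theta_l)\qquad(|j|<N),$$

because both sides vanish at $j=0$ and have the same first differences. The inequality $\cot x\le1/x$ on $(0,\pi/2]$ gives $\sum|c_l|\le\frac2\pi(2+\log N)$.

Let $D_l$ be the diagonal unitary matrix equal to $\exp(ij\theta_l)$ on the $j$-th block. The remaining part of $K(M)$ is $\frac12\sum c_lD_l(M-aI)D_l^*$, and its norm is at most $\frac\delta\pi(2+\log N)$. Finally, $\frac12\|M-I\|\le\delta$. ∎

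**Lemma 2.3.** *Let $N\ge4$ be even, and put $h=\frac1\pi\log(N/\pi)$. There are a Hermitian matrix $X$ of order $N$, with zero diagonal and $X^2=I$, and a unit vector $f_0$ such that*

$$Xf_0=f_0,\qquad f_0^*\,iK(X)f_0\ge h .$$

PROOF. Let $f_j=N^{-1/2}(\exp(2\pi ijl/N))_{l=1}^N$ for $0\le j<N$. Put $X=\sum\xi_jf_jf_j^*$, where $\xi_j=-1$ for $1\le j\le N/2$ and $\xi_j=1$ otherwise. Only the last inequality needs checking. The term $j=0$ contributes nothing to it, and for $j\ne0$

$$f_0^*K(f_jf_j^*)f_0=\frac i{N^2}\sum_{l=1}^{N-1}(N-l)\sin\frac{2\pi jl}N=\frac i{2N}\cot\frac{\pi j}N .$$

Hence

$$f_0^*\,iK(X)f_0=\frac1N\sum_{1\le j<N/2}\cot\frac{\pi j}N\ge\frac1\pi\int_{\pi/N}^{\pi/2}\cot x\,dx\ge h.\qquad∎$$

## 3. ALGORITHMS.

The following is Algorithm 3.3 of [5] with the SOR splitting.

**ALGORITHM 3.1.** Let $0<\lambda\le1$ and $0<\omega=\lambda\rho<2$. Starting from $u_0$, compute for $k=0,1,\dots$

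$$u_{k+1}=(1-\lambda)u_k+\lambda m(u_k)+\lambda P_C\big[u_k-\rho\{Mu_k+q+L(u_{k+1}-u_k)\}-m(u_k)\big]. \tag{3.1}$$

On the orthant, the usual SOR iteration for a matrix with any positive diagonal takes this form after a diagonal change of variables. The constants $\alpha,\beta,\gamma$ then refer to the scaled problem.

We use the notation

$$c=\frac1\omega-\frac12,\qquad \chi=\frac{1-\lambda}{\lambda^2},\qquad \Psi(\nu)=c\nu\sqrt{1+\chi\nu^2},$$

$$B=\omega^{-1}I+L=\tfrac12M+cI+K(M). \tag{3.2}$$

The function $\Psi$ increases on $[0,\infty)$, and $\Psi(x\nu)\le x^2\Psi(\nu)$ for $x\ge1$.

**Lemma 3.1.** *Put*

$$d_k=u_{k+1}-u_k,\qquad v_k=u_k+d_k/\lambda-m(u_k),\qquad w_k=Mu_k+q+Bd_k .$$

*Then (3.1) is equivalent to*

$$v_k\in C,\qquad (w_k,v-v_k)\ge0\quad\text{for all }v\in C, \tag{3.3}$$

*and it determines $u_{k+1}$ uniquely.*

PROOF. Equation (3.1) says that $v_k=P_C[v_k-\rho w_k]$, which is (3.3). For given $u_k$, the vector $w_k$ is an affine function of $v_k$ with linear part $\lambda B$. By (3.2) this function is strongly monotone with modulus $\lambda c$, so (3.3) has exactly one solution. ∎

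**Definition 3.1.** The *threshold* $\gamma^*=\gamma^*(n,\alpha,\beta,\lambda,\omega)$ is the supremum of the numbers $\gamma$ with the following property. For $C=\mathbb R^n_+$, every $M\in\mathcal M_n$, every $q$ and every $\gamma$-Lipschitz $m$, problem (2.1) has a unique solution, and Algorithm 3.1 converges to it from every $u_0\in C$.

We say that the algorithm *converges linearly* to $\bar u$ if there are constants $A_0$ and $\vartheta<1$ such that $\|u_k-\bar u\|\le A_0\vartheta^k\|u_0-\bar u\|$ for all $k$ and all $u_0\in\mathbb R^n$.

## 4. CONVERGENCE ANALYSIS.

We first show that a failure of linear convergence produces a stationary solution of the inequalities satisfied by the errors. An operator on a real Hilbert space $\mathcal H$ will act componentwise on $\mathcal H^n$, where it commutes with all matrices of order $n$.

**Lemma 4.1.** *Let $M\in\mathcal M_n$ and $\gamma<\sigma$, and suppose that Algorithm 3.1 does not converge linearly to the solution $\bar u$. Then the following holds after $M,L$ are replaced by $I+t(M-I),\,tL$ for some $t\in[0,1]$.*

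*There are a real Hilbert space $\mathcal H$, an orthogonal operator $U$ on it, and $e,\mu\in\mathcal H^n$ with $\|e\|=1$, such that the vectors*

$$d=(U-I)e,\qquad r=Me+Bd,\qquad s=e+d/\lambda-\mu$$

*satisfy*

$$(r,(I-V)s)\le0,\qquad (\mu,(I-V)\mu)\le\gamma^2(e,(I-V)e) \tag{4.1}$$

*for $V=0$ and for every finite or infinite convex combination $V$ of the powers $U^j$, $j\in\mathbb Z$.*

PROOF. Put $\bar v=\bar u-m(\bar u)$ and $\bar w=M\bar u+q$. For $0\le t\le1$ consider the data

$$M_t=I+t(M-I)\in\mathcal M_n,\qquad q_t=\bar w-M_t\bar u,\qquad m_t=(1-t)m(\bar u)+tm .$$

Each of these problems has the solution $\bar u$. Let $F_t$ be the map taking $e_k=u_k-\bar u$ to $e_{k+1}$. Then $F_t(0)=0$. The variational inequalities (3.3) have the common modulus $\lambda c$, so subtracting two of them gives

$$\|F_t(x)-F_{t'}(x')\|\le A_1(\|x-x'\|+|t-t'|\,\|x\|) \tag{4.2}$$

with a constant $A_1$. Since $2P_C-I$ is nonexpansive,

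$$\|F_0(x)\|\le\Big(\Big|1-\frac{\lambda+\omega}2\Big|+\frac{|\lambda-\omega|}2\Big)\|x\|=\max\{1-\lambda,|1-\omega|\}\,\|x\| .$$

Call $t$ *good* if all orbits of $F_t$ are square summable. Thus $0$ is good.

Suppose that there is $A_2>1$ such that every square summable orbit of every $F_t$ satisfies $\sum\|e_k\|^2\le A_2\|e_0\|^2$. Applying this to the tails of an orbit shows that their sums decrease by the factor $1-1/A_2$ at each step. Hence there is an integer $k_0$, depending only on $A_2$, such that $\|F_t^{k_0}(x)\|\le\|x\|/4$ for all good $t$.

By (4.2), $\|F_{t'}^{k_0}(x)\|\le\|x\|/2$ whenever $t'$ is within a fixed distance of a good $t$. Such a $t'$ is good. In finitely many steps we reach $t=1$ and obtain linear convergence, contrary to the hypothesis.

There is therefore a sequence of square summable orbits, of maps $F_t$ with varying $t$, for which $\|e_0\|^2/\sum\|e_k\|^2\to0$. For one of these orbits put

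$$\mu_k=m_t(u_k)-m(\bar u),\qquad r_k=w_k-\bar w,\qquad s_k=v_k-\bar v,\qquad \phi_k=(\bar w,s_k).$$

Extend these sequences and $(e_k)$ by zero to $k<0$. By (2.1) and (3.3),

$$0\le\phi_k\le-(r_k,s_k),\qquad (r_k,s_k-s_{k+j})\le\phi_{k+j}-\phi_k\qquad(k\ge0,\ j\in\mathbb Z).$$

Summation gives $\sum_k(r_k,s_k)\le0$ and $\sum_k(r_k,s_k-s_{k+j})\le0$. Also $\|\mu_k\|\le\gamma\|e_k\|$ and $\|\mu_k-\mu_l\|\le\gamma\|e_k-e_l\|$ for all integers $k,l$.

Divide $e,\mu,r,s$ by $(\sum\|e_k\|^2)^{1/2}$, and let $U$ be the shift on $\ell^2(\mathbb Z)$. The formulas for $r,s$ in the statement hold except at $k=-1$, where the error is $O(\|e_0\|)$. Moreover $\|(I-U^j)x\|^2=2(x,(I-U^j)x)$. So (4.1) holds for $V=0$ and $V=U^j$, up to errors tending to zero.

Pass to a subsequence along which $t$ converges, and along which all inner products between shifts of components of $e$ and $\mu$ converge. The limits form a positive semidefinite, shift invariant Gram matrix. It defines $\mathcal H,U,e,\mu$ for which the inequalities hold exactly. They extend to convex combinations by linearity and continuity. ∎

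**Lemma 4.2.** *In Lemma 4.1 let $b\ge\|B\|$, and put $\nu=\|d\|$, $\tau=b\nu$, $R=\|r\|$. Then $R>0$ and*

$$\Psi(\nu)\le\gamma R,\qquad c\nu^2\le2\lambda\gamma R, \tag{4.3}$$

$$R^2-2a\gamma R\le p(\tau), \tag{4.4}$$

$$\max\{\alpha,\sigma R\}\le\gamma R+\tau . \tag{4.5}$$

PROOF. By (3.2), $r=\frac12M(U+I)e+(cI+K(M))d$. Let $\Phi$ be a bounded self-adjoint operator on $\mathcal H$ commuting with $U$. Then

$$(M(U+I)e,\Phi(U-I)e)=(MUe,\Phi Ue)-(Me,\Phi e)=0,$$

and $K(M)\Phi$ is skew. Hence

$$(r,\Phi d)=c(d,\Phi d). \tag{4.6}$$

In particular $(r,d)=c\nu^2$. If $r$ were zero, we would get $d=0$ and then $Me=0$. So $R>0$.

For $0<\epsilon\le1$ define

$$H_\epsilon=I-\epsilon\sum_{j\ge1}(1-\epsilon)^{j-1}U^{-j}=(U-I)(U-I+\epsilon I)^{-1}.$$

Both $H_\epsilon$ and $H_\epsilon^*$ may be used as $I-V$ in (4.1). Since $\lambda H_\lambda s=d-\lambda H_\lambda\mu$, we obtain

$$c\nu^2\le\lambda R\,\|H_\lambda\mu\| .$$

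Put $D=(U-I)^*(U-I)$, so that $\lambda^2H_\lambda^*H_\lambda=D(I+\chi D)^{-1}$. By (4.1), $\|\mu\|\le\gamma$ and $(\mu,D\mu)\le\gamma^2\nu^2$. On $[0,\infty)$, the concave function $x/(1+\chi x)$ lies below its tangent at $x=\nu^2$, and both coefficients of this tangent are nonnegative. Therefore

$$\lambda^2\|H_\lambda\mu\|^2\le\frac{\gamma^2\nu^2}{1+\chi\nu^2}.$$

This proves the first part of (4.3). The second follows because $\nu\le2$ implies

$$\lambda^2(1+\chi\nu^2)\ge(1-\lambda/2)^2\nu^2\ge\nu^2/4 .$$

Taking $V=0$ in (4.1) gives $(r,e)\le\gamma R$. Squaring the inequality $\|r-ae\|\le\delta+\tau$ now gives (4.4). Also $\alpha\le(Me,e)\le\gamma R+\tau$.

It remains to show that $\theta=\tau/R$ satisfies $\sigma\le\gamma+\theta$. We may assume that $\theta<\sigma$. Inequality (4.4) reads

$$R^2(1-\theta^2)+\alpha\beta\le2R(a\gamma+\delta\theta).$$

By the inequality of arithmetic and geometric means,

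$$\gamma\ge\sigma\sqrt{1-\theta^2}-\theta\sqrt{1-\sigma^2}=\sin(\arcsin\sigma-\arcsin\theta)\ge\sigma-\theta.\qquad∎$$

**THEOREM 4.1.** *Let $M\in\mathcal M_n$, and let $C$ be any nonempty closed convex set. Put $b=\omega^{-1}+\|L\|$ and $Q=2\lambda b^2/(c\alpha)$. If*

$$\gamma\Big(1+\min\Big\{\frac bc,\ Q+\sqrt Q\Big\}\Big)<\sigma, \tag{4.7}$$

*then Algorithm 3.1 converges linearly to the unique solution of (2.1).*

PROOF. Otherwise Lemma 4.2 applies. By (4.3), $\tau\le\gamma Rb/c$. By (4.3) and (4.5),

$$\tau^2\le Q\alpha\gamma R\le Q\gamma R(\gamma R+\tau),$$

so $\tau\le\gamma R(Q+\sqrt Q)$. Substituting these bounds in $\sigma R\le\gamma R+\tau$ contradicts (4.7). ∎

We now construct the counterexamples. Their obstacle is the linear, order preserving map

$$m_\gamma(u)=\gamma\,(0,u_1,0,u_3,0,u_5,\dots)^T,$$

whose Lipschitz constant is $\gamma$.

**THEOREM 4.2.** *Let $C=\mathbb R^n_+$. Let $J\ge2$ be an integer with $a_0:=(J-a)/(J-1)\in[\alpha,\beta]$. Let $N\ge4$ be even with $4NJ\le n$, and put $h=\frac1\pi\log(N/\pi)$.*

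*(i) Suppose that $\alpha<t<2\alpha h$ and*

$$\gamma\ge\gamma_0:=\frac{\Psi\big(t/(\delta h)\big)}{\big(1-t^2/(2\alpha h)^2\big)\sqrt{p(t)}} . \tag{4.8}$$

*Then there are $M\in\mathcal M_n$, a vector $q$ and a strictly complementary solution $\bar u$ of (2.1) with $m=m_\gamma$, having the following property. For every sufficiently small $\epsilon>0$, Algorithm 3.1 has a nonconvergent orbit with $u_0\in C$ and $\|u_k-\bar u\|=\epsilon$ for all $k$. In particular $\gamma^*\le\gamma_0$.*

*(ii) We have $\gamma^*\le\sigma$.*

PROOF. (i) We build a complex example with an undamped mode, and then pass to its real form. Put

$$\nu=\frac t{\delta h},\qquad \theta=\frac t{2\alpha h}<1,\qquad z=\frac{2+i\nu}{2-i\nu},\qquad z_\lambda=1+\frac{z-1}\lambda .$$

Then $|z|=1$, $z\ne1$, $z-1=i\nu(z+1)/2$, and

$$1\le|z_\lambda|^2=1+\chi|z-1|^2\le1+\chi\nu^2 .$$

For Hermitian $A$ write $A_\nu=A+i\nu K(A)$, which is again Hermitian. By Lemma 2.3, $X_\nu$ has an eigenvector $x_0$ with eigenvalue $\xi\ge1+\nu h$. Thus

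$$\delta\xi\ge\delta+t>a. \tag{4.9}$$

*Step 1: a block with unit diagonal.* Let

$$g=J^{-1/2}(1,\dots,1)^T,\qquad \Pi=gg^T,\qquad W=a\Pi+a_0(I-\Pi).$$

The diagonal entries of $W$ are $1$, and the others are $(a-1)/(J-1)$. Hence $\|\nu K(W)\|\le\nu|a-1|/2\le\theta\alpha$, and $W_\nu$ is positive definite.

The compression of $W_\nu+i\nu cI$ to $g^\perp$ is invertible, since its imaginary part is $\nu cI$. So there are $y=g+y'$, with $y'\perp g$, and $\zeta\in\mathbb C$ such that

$$(W_\nu+i\nu cI)y=\zeta g. \tag{4.10}$$

The component of (4.10) orthogonal to $g$ is

$$(a_0+i\nu c)y'=-i\nu(I-\Pi)K(W)y .$$

It gives $\|y'\|\le\theta\|y\|$, and therefore $\|y\|^2\le1/(1-\theta^2)$.

Multiplying (4.10) by $y^*$ gives $\zeta=y^*W_\nu y+i\nu c\|y\|^2$. Multiplying it by $y'^*$ gives $\operatorname{Re}(y'^*W_\nu y)=0$, so that $a=g^*W_\nu g=y^*W_\nu y+y'^*W_\nu y'$. Consequently

$$0<\operatorname{Re}\zeta\le a,\qquad 0<\operatorname{Im}\zeta\le\frac{\nu c}{1-\theta^2}. \tag{4.11}$$

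*Step 2: the undamped mode.* For $0<\psi<\pi$ put

$$\eta(\psi)=\frac{\delta\xi\cos\psi-\zeta}{\delta\xi\sin\psi}.$$

When $\cos\psi=\operatorname{Re}\zeta/(\delta\xi)$, inequalities (4.9) and (4.11) give $|z_\lambda\eta|\le\gamma_0$. As $\psi\to0$ we have $|z_\lambda\eta|\to\infty$. We may therefore choose $\psi$ and a real $\varphi$ with $z_\lambda\eta=\gamma\exp(i\varphi)$. Define

$$S=\begin{pmatrix}-\cos\psi&\exp(i\varphi)\sin\psi\\ \exp(-i\varphi)\sin\psi&\cos\psi\end{pmatrix},$$

$$A=I_N\otimes W\otimes I_2+\delta\,X\otimes\Pi\otimes S,\qquad x=x_0\otimes y\otimes\binom1{\gamma/z_\lambda},$$

with the indices in lexicographic order. Since $X^2=I$ and $S^2=I$, the eigenvalues of $A$ lie in $\{\alpha,\beta,a_0\}$. Since $X$ has zero diagonal, the $2\times2$ diagonal blocks of $A$ equal $I_2$, and

$$A_\nu=I_N\otimes W_\nu\otimes I_2+\delta\,X_\nu\otimes\Pi\otimes S .$$

Let $L_A$ be the strictly lower triangular part of $A$. As in (3.2),

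$$A+(z-1)(\omega^{-1}I+L_A)=\frac{z+1}2\,(A_\nu+i\nu cI).$$

The first entry of $S(1,\gamma/z_\lambda)^T$ is $-\cos\psi+\eta\sin\psi=-\zeta/(\delta\xi)$. Together with (4.10) and $\Pi y=g$, this shows that for all $j$

$$\big([A+(z-1)(\omega^{-1}I+L_A)]x\big)_{2j-1}=0,\qquad z_\lambda x_{2j}=\gamma x_{2j-1}. \tag{4.12}$$

*Step 3: the real problem.* Identify $\mathbb C^{2NJ}$ with $\mathbb R^{4NJ}$ by replacing each consecutive pair $(x_{2j-1},x_{2j})$ with

$$(\operatorname{Re}x_{2j-1},\ \operatorname{Re}x_{2j},\ \operatorname{Im}x_{2j-1},\ \operatorname{Im}x_{2j}).$$

This preserves the parity of the indices. The matrix $A$ becomes a real symmetric matrix $M$ with the same spectrum and with diagonal blocks $I_4$. The matrix $L_A$ becomes the strictly lower triangular part of $M$. If $n>4NJ$, extend $M$ by an identity block and $x$ by zeros.

Put $\bar u=(1,\gamma,1,\gamma,\dots)^T$ and choose $q$ so that $M\bar u+q=(0,1,0,1,\dots)^T$. Then $\bar u-m_\gamma(\bar u)=(1,0,1,0,\dots)^T$, so $\bar u$ is a strictly complementary solution.

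Under the above identification, let

$$u_k=\bar u+\epsilon z^kx/\|x\| ,$$

and form $v_k,w_k$ as in Lemma 3.1. By (4.12), the odd entries of $w_k$ and the even entries of $v_k$ vanish. Their other entries are $1+O(\epsilon)$, uniformly in $k$. For small $\epsilon$, condition (3.3) holds and $u_0\in C$. So $(u_k)$ is an orbit, and it does not converge because $z\ne1$.

(ii) We embed the planar example of [9, Theorem 3.7]. In the definition of $A$ take $\cos\psi=\delta/a$ and $\varphi=0$, and pass to the real form $M$ as before. For the unit vector $x=f_0\otimes g\otimes(\delta/a,-\sigma)^T$, the odd entries of $Mx$ vanish.

Let $\tilde x$ be $x$ with its odd entries replaced by zero, so that $\|\tilde x\|=\sigma$. Put

$$\bar u=(1,0,1,0,\dots)^T,\qquad M\bar u+q=(0,1,0,1,\dots)^T,\qquad m(u)=(x,u-\bar u)\,\tilde x .$$

Then $m$ is $\sigma$-Lipschitz, and $\bar u+\epsilon x$ is a solution for all small $\epsilon$. ∎

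The next two theorems show that these bounds match. We write $x\lesssim y$ if $x$ is at most a constant times $y$, and $x\asymp y$ if $x\lesssim y\lesssim x$.

**THEOREM 4.3.** *Let $n\ge2\cdot10^5$, $0<\alpha\le\frac12$ and $2\le\beta\le n$. Put $\Lambda=\beta\log(2n/\beta)$. For all $0<\lambda\le1$ and $0<\omega<2$,*

$$\gamma^*\asymp\sqrt{\frac\alpha\beta}\ \min\Big\{1,\ \frac c\Lambda\Big(1+\frac\alpha{\lambda\Lambda}\Big)\Big\}, \tag{4.13}$$

*with absolute constants.*

PROOF. We have $\sigma\asymp\sqrt{\alpha/\beta}$. Let $J=\lceil\beta\rceil$. By Lemma 2.2, the number $b$ of Theorem 4.1 satisfies $b\lesssim c+\Lambda$. If $c\ge\Lambda$, that theorem gives $\gamma^*\gtrsim\sigma$. If $c<\Lambda$, it gives

$$\frac\sigma{\gamma^*}\lesssim1+\min\Big\{\frac\Lambda c,\ \frac{\lambda\Lambda^2}{c\alpha}\Big\}.$$

This proves the lower bound.

For the upper bound, suppose first that $\beta\le10^{-5}n$. Use Theorem 4.2 with the same $J$, with $N=2\lfloor n/(8J)\rfloor$ and with $t=2\alpha$. Then $\frac12\le a_0\le1$, $h\ge2$, $\delta h\asymp\Lambda$ and $p(t)\ge\alpha\beta$. Since $\Psi(\nu)\le c\nu(1+\nu/\lambda)$, the two parts of Theorem 4.2 give the upper bound.

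If $\beta>10^{-5}n$, apply this to the smaller class with $\beta$ replaced by $10^{-5}n\ge2$. The right side of (4.13) changes by at most an absolute factor. ∎

**THEOREM 4.4.** *Fix $0<\alpha<1<\beta$ and $0<\omega<2$. Put*

$$\ell=\frac{\beta-\alpha}{2\pi}\log n,\qquad \Gamma=\min_{t>\alpha}\frac{\Psi(t/\ell)}{\sqrt{(t-\alpha)(t+\beta)}} .$$

*Then, as $n\to\infty$, uniformly in $0<\lambda\le1$,*

$$\gamma^*=(1+o(1))\min\{\sigma,\Gamma\}. \tag{4.14}$$

*The same formula holds if Definition 3.1 is strengthened to require linear convergence for every nonempty closed convex set $C$.*

PROOF. Constants in this proof may depend on the fixed parameters, but not on $n$ or $\lambda$. The function $t/\sqrt{p(t)}$ takes its minimum $1/\sigma$ at $t_0=\alpha\beta/\delta$. Hence the minimum defining $\Gamma$ is attained in $(\alpha,t_0]$, and

$$\Gamma\asymp\Psi(1/\ell)\asymp\frac1\ell+\frac1{\lambda\ell^2}. \tag{4.15}$$

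For the upper bound use Theorem 4.2 with the minimizing $t$, a fixed sufficiently large $J$, and $N=2\lfloor n/(8J)\rfloor$. Then $\delta h\sim\ell$, so $\gamma_0\le(1+o(1))\Gamma$. Also $\gamma^*\le\sigma$.

Suppose that the lower bound fails. Then there are $\eta\in(0,1)$ and a sequence of problems with $n\to\infty$ and

$$\gamma=(1-\eta)\min\{\sigma,\Gamma\},$$

for which the algorithm does not converge linearly. By Lemma 2.2 we may apply Lemma 4.2 with $b=\omega^{-1}+\ell+2\delta\sim\ell$. After passing to a subsequence, there are two cases.

*Case 1: $\gamma\to0$.* If $R\to0$ along a subsequence, then (4.5) gives $\tau\ge\alpha/2$ eventually. Then $\Psi(\nu)\gtrsim\Gamma\ge\gamma$, which contradicts (4.3). Hence $R\gtrsim1$, and (4.4) gives $(1-o(1))R^2\le p(\tau)$. In particular $\tau>\alpha$. By (4.3),

$$\gamma\ge\frac{\Psi(\tau/b)}R\ge(1-o(1))\Gamma,$$

a contradiction.

*Case 2: $\gamma\gtrsim1$.* By (4.15), $\lambda\lesssim\ell^{-2}$. Thus (4.3) gives $\tau^2\lesssim R\le\beta+\tau$, and $R$ and $\tau$ are bounded. By (4.5), $\tau\ge\eta\sigma R$ and $R+\tau\ge\alpha$, so $\tau\gtrsim1$. Using (4.3) again, we find

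$$\nu\asymp\ell^{-1},\qquad\lambda\asymp\ell^{-2}.$$

We now separate the frequencies of order $\nu$ from those of order $\lambda$. Take integers $k\to\infty$ with $k^{2k}\le\ell^{1/4}$. The intervals $(\epsilon/k,\epsilon k)$, for $\epsilon=\ell^{-3/2}k^{2j}$ and $0\le j<k$, are disjoint. With $D=(U-I)^*(U-I)$ as before, one of them carries at most $2/k$ of the sum of the spectral measures of $D^{1/2}$ at $e$ and at $\mu$. Fix that $\epsilon$. Then $\lambda=o(\epsilon)$ and $\epsilon=o(\nu)$.

Let $e',\mu',r'$ be the components of $e,\mu,r$ in the spectral subspace where $D^{1/2}>\epsilon$, and write $H=H_\epsilon$. On the unit circle, $|z-1+\epsilon|\ge\max\{\epsilon,|z-1|/2\}$. So the function $(z-1)/(z-1+\epsilon)$ has modulus at most $2$ there. Its modulus is at most $1/k$ where $|z-1|\le\epsilon/k$, and it is within $2/k$ of $1$ where $|z-1|\ge\epsilon k$. Therefore, in norm,

$$He,\ H^*e=e'+o(1),\qquad H\mu,\ H^*\mu=\mu'+o(1). \tag{4.16}$$

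The definition of $H$ gives $Hd=d-\epsilon He$ and $H^*d=d+\epsilon H^*(e+d)$. By (4.1) and (4.6),

$$0\ge\lambda(r,Hs)=O(\lambda)+c\nu^2-\epsilon(r,He),$$

$$0\ge\lambda(r,H^*s)=O(\lambda)+c\nu^2+\epsilon(r,H^*(e+d)).$$

Dividing by $\epsilon$ and using (4.16), we obtain

$$(r',e')=o(1). \tag{4.17}$$

Now use (4.1) with $I-V=\Phi=(H+H^*)/2$. Its second inequality gives $\|\mu'\|\le\gamma\|e'\|+o(1)$. By (4.6), $(r,\Phi d)=c(d,Hd)=(1+o(1))c\nu^2$. The first inequality of (4.1) then gives

$$c\nu^2/\lambda\le\gamma\|r'\|\,\|e'\|+o(1). \tag{4.18}$$

In particular $\|r'\|\asymp\|e'\|\asymp1$.

Put $t=\tau/\|e'\|\asymp1$. The spectral projection commutes with $M$, so $\|r'-ae'\|\le\delta\|e'\|+\tau$. With (4.17) this yields

$$\|r'\|^2\le\|e'\|^2p(t)+o(1).$$

Hence $t>\alpha$ for large $n$, and (4.18) becomes

$$\frac{ct^2}{\lambda b^2}\le(1+o(1))\,\gamma\sqrt{p(t)} .$$

Since $\lambda\ell\to0$, the left side is asymptotic to $\Psi(t/\ell)$. Thus $\Gamma\le(1+o(1))\gamma$, which is again a contradiction. ∎

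**Special Cases 4.1.** In (i) and (ii), the numbers $\alpha,\beta,\omega$ are fixed and $n\to\infty$.

(i) If $\lambda\log n\to\infty$, then $\Gamma\sim c\sigma/\ell$, which gives (1.1). Thus a fixed relaxation after the projection does not even change the leading constant. For example, for projected Gauss–Seidel ($\lambda=\omega=1$) and spectrum in $[\frac12,\frac32]$,

$$\gamma^*\sim\frac{\pi\sqrt3}{2\log n},\qquad\text{whereas}\qquad\sigma=\frac{\sqrt3}2 .$$

(ii) If $\lambda\log n\to0$, then $\Gamma\sim c\Theta/(\lambda\ell^2)$, where $\Theta=\min_{t>\alpha}t^2/\sqrt{p(t)}$. Together with (4.15), this shows that for an arbitrary choice $\lambda=\lambda(n)$,

$$\liminf\gamma^*>0\iff\lambda=O(1/\log^2n),$$

$$\gamma^*\to\sigma\iff\limsup\lambda\ell^2\le c\Theta/\sigma .$$

(iii) For projected Gauss–Seidel, in the range of Theorem 4.3,

$$\frac\sigma{\gamma^*}\asymp\beta\log\frac{2n}\beta .$$

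The gap between unique solvability and convergence is therefore of order $n$ when $\beta$ is of order $n$.

**Remark 4.1.** In [5, Theorem 4.2], the obstacle satisfies $|m(u)-m(v)|\le N_0|u-v|$ componentwise, for a nonnegative matrix $N_0$. In our normalization, the stated convergence condition is that

$$G=(I-\omega|L|)^{-1}\big[2\lambda N_0+|I-\omega(M-L)|\big]$$

have spectral radius less than one. For fixed $\omega$, this would allow $N_0$ to grow like $1/\lambda$ without limit. Special Case (ii) shows that growth like $1/\lambda$ does occur for $\gamma^*$, but that it stops at $\sigma$.

Some such restriction is also needed in [5]. Take $n=1$, $M=1$, $\omega=1$, $\lambda<\frac12$ and $m(u)=u+1$. Then $G=2\lambda<1$, yet the problem has no solution.

## CONCLUSION.

For symmetric positive definite quasi complementarity problems, a positive bound on the Lipschitz constant of the obstacle cannot guarantee convergence of projected SOR in all dimensions, if the parameters and the spectral bounds $\alpha<1<\beta$ are fixed. Theorems 4.3 and 4.4 give the size of the admissible bound, and show how much relaxation after the projection is needed to recover the range of unique solvability. These are worst case results for a prescribed ordering of the unknowns and constant parameters. Sharp thresholds for sparse matrices and for random orderings are not determined here.
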